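# A short proof of the Parisi formula for Ising and spherical perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the known Parisi formula for Ising and spherical perceptrons with $N$ spins and $M$ Gaussian constraints, where $M/N\to\alpha\in(0,\infty)$ and the potentials are i.i.d., uniformly Lipschitz and integrable at the origin. The main step is an elementary finite-volume estimate. Add a cascade field with $d$ levels, and choose its strengths to maximize a penalized free energy. For large $N$, the overlap of two replicas is then a function of their branching level, up to a mean-square error $O(1/d)$. This estimate replaces the ultrametricity and synchronization theorems. Both bounds follow from it by one Gaussian interpolation formula, and the two priors are treated together except in a one-body computation.

## Contents

1. Introduction
2. Proof of the free energy formula
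3. Cavity in $M$
4. Scalar transforms and supporting inequalities
5. Cavity in $N$
6. Synchronization at a maximizer

# 1 Introduction

Fix a Borel probability measure $\nu$ on $\mathbb R$ and a Borel function $(\theta,x)\mapsto u_\theta(x)$ such that

$$
\operatorname{Lip}(u_\theta)\le L<\infty\quad\text{for $\nu$-a.e. }\theta,\qquad \int|u_\theta(0)|\,\nu(d\theta)<\infty. \tag{1}
$$

Draw marks $\Theta_1,\Theta_2,\dots$ from $\nu$ and standard Gaussian vectors $g_1,g_2,\dots\in\mathbb R^N$, all independently, and put $u_k=u_{\Theta_k}$. Write $\mu_N^{\mathrm I}$ for the uniform law on $\{-1,1\}^N$ and $\mu_N^{\mathrm S}$ for the uniform law on the sphere of radius $\sqrt N$. For $\kappa\in\{\mathrm I,\mathrm S\}$, the perceptron has partition function

$$
Z_{N,M}=\int\exp\Big(\sum_{k\le M}u_k(h_k(\sigma))\Big)\,\mu_N^\kappa(d\sigma),\qquad h_k(\sigma)=\frac{g_k\cdot\sigma}{\sqrt N}.
$$

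The problem of computing the limit of $N^{-1}\log Z_{N,M}$ goes back to Gardner and Derrida [10] and to Krauth and Mézard [15]. Replica-symmetric formulas were proved by Shcherbina and Tirozzi [25] for the sphere with nonnegative margin. For the cube at small density, they are due to Talagrand [28] and to Bolthausen, Nakajima, Sun and Xu [3].

Formulas valid at every density for nonconcave potentials were proved in 2026. Two manuscripts of OpenAI treat a single bounded potential, Borel on the cube [18] and continuous on the sphere [19]. The draft [P] treats both priors under (1). Since then, Chen and Mourrat [8] have related perceptrons to Hamilton–Jacobi equations, and Camilli, Contucci, Gerace and Mingione [5] have proved bounds for single-layer networks.

We give a shorter proof of the main theorem of [P], with the same hypotheses and conclusions. Let $\mathcal P$ be the set of bounded, nondecreasing, right-continuous paths $[0,1)\to[0,\infty)$. Let $\mathcal Q\subset\mathcal P$ consist of those bounded by one; it is compact in $L^1$.

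**Theorem 1.1** ([P, Theorem 1.1]). *Assume (1), and let $M_N/N\to\alpha\in(0,\infty)$. For $\kappa\in\{\mathrm I,\mathrm S\}$,*

$$
\frac1N\log Z_{N,M_N}\longrightarrow \mathsf P:=\inf_{q\in\mathcal Q}\Big\{\mathcal A_\kappa(q)+\alpha\int\Phi_{u_\theta}(q)\,\nu(d\theta)\Big\}\quad\text{in }L^1.
$$

*If $\int u_\theta(0)^2\,\nu(d\theta)<\infty$, the limit holds in $L^2$. If $\|u_\theta\|_\infty\le B<\infty$ for $\nu$-a.e. $\theta$, it holds almost surely and in $L^p$ for all $p<\infty$.*

The functionals are defined as follows. For $c\in\mathcal P$, put $c_*=c(1-)$ and $\gamma_c(t)=\operatorname{Leb}\{r:c(r)\le t\}$. Write $\langle a,q\rangle=\int_0^1aq$. Consider

$$
\partial_tf+\tfrac12\big(f_{xx}+\gamma_c(t)f_x^2\big)=0,\qquad f(T,\cdot)=\psi. \tag{2}
$$

Then $\Phi_u(q)=f(0,0)$ for $(c,\psi,T)=(q,u,1)$. Likewise, $\mathcal S_{\mathrm I}(a)=f(0,0)-T/2$ for $c=a$, $\psi=\log\cosh$ and any $T\ge a_*$. The spin costs are

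$$
\mathcal A_{\mathrm S}(q)=\frac12\int_0^1\Big\{\frac1{\int_t^1\gamma_q}-\frac1{1-t}\Big\}\,dt, \tag{3}
$$

$$
\mathcal A_{\mathrm I}(q)=\sup_{a\in\mathcal P}\big\{\mathcal S_{\mathrm I}(a)+\tfrac12\langle a,q\rangle\big\}. \tag{4}
$$

As usual, (2) is solved by the Cole–Hopf transform when $c$ is a step path, and $f(0,0)$ is extended to all paths by $L^1$-continuity. This is the stochastic-control solution [14].

## 1.1 Relation to earlier proofs

The proof in [P, Sections 2–6] perturbs the model by countably many Gaussian fields and passes to limiting overlap arrays. It identifies these arrays through the positivity principle and Panchenko's ultrametricity and synchronization theorems [21, 23]. It then derives an overlap equation separately for each prior, and inserts new spins by a Taylor expansion with a cutoff. The proof below has no limiting arrays and uses none of these theorems. One interpolation gives both the spin increment and the overlap equation, for both priors.

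For Gaussian spin glasses, recent work already avoids ultrametricity by applying the Brascamp–Lieb inequality to the disorder conditioned on a sampled configuration [2, 4, 6]. That argument requires log-concavity and, as noted in [6], is not available for perceptrons. Engler and Ko [9] obtain synchronization in enriched spin glasses without an added perturbation, but use ultrametricity.

Our substitute is Proposition 2.1, whose proof is new to our knowledge. Let $A_j$ be the overlap of a configuration with its conditional mean at level $j$. At a maximizer, integration by parts shows that the $A_j$ are almost uncorrelated. Consecutive $A_j$ are also close on average, because the conditional means form a bounded martingale. Two variables that are close and uncorrelated are both nearly constant.

The other ideas have the following sources.

- The lower bound is an Aizenman–Sims–Starr scheme [1], using interpolations in the style of Guerra [12] and Talagrand [28].
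- From [P] we take the insertion of a fixed block, the two-constraint computation of the score overlap, the use of a supporting equality, the spherical identity (20), and the reduction to smooth potentials.
- Using second-order information at a contact point of an enriched free energy is due to Mourrat [17]. It is applied to networks, with a Ghirlanda–Guerra perturbation, in [5].
- The calculus along one branch, including (24), appears in [4]. Identity (27) is a finite-volume relative of the Ghirlanda–Guerra identities [11], and the final telescoping resembles the pinning lemma [16]. Fractional moments of the partition function were studied in [27].
- Concavity of the Ising transform is due to Chen, Issa and Mourrat [7] and to Ho [13]. Section 4.1 runs the argument of [7], which rests on [20], for radial functions on $\mathbb R^K$.

Our detailed comparison is with [P], the only proof we know at this strength. We claim no priority over [18, 19] for the general scheme. No lemma of [P] is assumed. Apart from textbook probability, we quote two classical results: the Ruelle cascade representation of the Parisi recursion (Section 3.1) and Talagrand's one-body spherical integral (19).

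# 2 Proof of the free energy formula

This section states four propositions and deduces the theorem from them. Except in the last step of Section 2.3, we assume that

$$
u_\theta(0)=0,\qquad \sup_\theta\|u_\theta'\|_\infty\le L,\qquad \sup_\theta\|u_\theta^{(n)}\|_\infty<\infty\quad(n\ge2). \tag{5}
$$

Fix $\kappa$, and write $\mathcal A=\mathcal A_\kappa$ and $\Phi=\int\Phi_{u_\theta}\,\nu(d\theta)$. The expectation $\mathbb E$ holds the marks fixed, and $\mathbb E_\Theta$ averages them. Constants $C$ depend only on $\alpha$ and the bounds in (5). Constants $C_K$ may also depend on a block size $K$. Neither depends on the number of levels $d$.

## 2.1 The enriched model

**Grid paths.** Fix $d\ge2$ and put $m_j=j/d$. Let $\mathcal P_d$ consist of the paths $c\in\mathcal P$ with a constant value $c_j$ on each interval $[m_j,m_{j+1})$ and with $c_0=0$. Put $\mathcal Q_d=\mathcal P_d\cap\mathcal Q$. For $q\in\mathcal Q$, define $q^{[d]}\in\mathcal Q_d$ by $q_j^{[d]}=(1-1/d)\,q(m_j)$ for $1\le j<d$. Then $q^{[d]}\le q$, $q^{[d]}_*<1$, and $q^{[d]}\to q$ in $L^1$.

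**The recursion and its replicas.** Let $\omega_1,\dots,\omega_d$ be independent. For $j<d$, $\omega_j$ is a standard Gaussian vector. The last variable $\omega_d$ consists of the spins, drawn from a prior, and possibly further independent standard Gaussians. For a Hamiltonian $H(\omega_1,\dots,\omega_d)$ of at most linear growth, set

$$
X_d=H,\qquad X_{j-1}=\frac1{m_j}\log\mathbb E_{\omega_j}e^{m_jX_j},\qquad X(H)=X_0. \tag{6}
$$

Let $\mathbb E^*$ be the expectation under which each $\omega_j$ in turn is sampled with the tilt $e^{m_j(X_j-X_{j-1})}$. Its density is

$$
\prod_{j=1}^de^{m_j(X_j-X_{j-1})}=\exp\Big(H-\frac1d\sum_{j=0}^{d-1}X_j\Big). \tag{7}
$$

Write $\mathbb E_j^*$ for its conditional expectation given $\omega_1,\dots,\omega_j$.

To sample two replicas, choose a branching level $J$ uniformly from $\{0,\dots,d-1\}$. Sample $\omega_1,\dots,\omega_J$ under $\mathbb E^*$, and take two conditionally independent continuations. We denote the resulting expectation by $\mathbb E\langle\cdot\rangle$ and label replicas by superscripts.

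The construction is *additive*. If $H'$ and $H''$ depend on independent groups of coordinates, then $X(H'+H'')=X(H')+X(H'')$. Given $J$, the two groups are independent, and each has its own two-replica law.

**The model.** Let the prior $\mu$ be any probability measure on the sphere of radius $\sqrt N$. Place the vectors $g_k$ in $\omega_1$, and place a further Gaussian vector $z_j\in\mathbb R^N$ in $\omega_j$ for each $j<d$. For $\lambda\in[0,\infty)^{d-1}$, define

$$
F_{N,M}(\lambda)=X\Big(\sum_{k\le M}u_k(h_k(\sigma))+W_\lambda(\sigma)\Big),\qquad
W_\lambda(\sigma)=\sum_{j=1}^{d-1}\Big(\lambda_jz_j\cdot\sigma-\frac{\lambda_j^2}2|\sigma|^2\Big). \tag{8}
$$

The field has covariance path $a^\lambda\in\mathcal P_d$, given by $a_j^\lambda=\lambda_1^2+\dots+\lambda_j^2$.

For $\mu=\mu_N^\kappa$ we have $F_{N,M}(0)=d\log\mathbb EZ_{N,M}^{1/d}$. Since $\log Z_{N,M}$ is $L\sqrt M$-Lipschitz in $(g_k)$, Jensen's inequality and Gaussian concentration give

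$$
0\le F_{N,M}(0)-\mathbb E\log Z_{N,M}\le\frac{L^2M}{2d}. \tag{9}
$$

The overlap, the *overlap path* and the *defect* of the model (8) are

$$
R=\mathbf 1_{\{J\ge1\}}\frac{\sigma^1\cdot\sigma^2}N,\qquad q_j=\mathbb E\langle R\mid J=j\rangle,\qquad\delta=\mathbb E\langle|R-q_J|\rangle. \tag{10}
$$

The indicator appears because replicas with $J=0$ have different copies of the $g_k$. For $j\ge1$ we have $q_j=N^{-1}\mathbb E^*|\mathbb E_j^*\sigma|^2$, so $q\in\mathcal Q_d$.

**Blocks.** Take no constraints and the prior $\mu_K^\kappa$. For $a=a^\lambda$, write $F_{K,0}(\lambda)=K\mathcal S^{(K)}(a)$, and call the overlap path $\hat q_a$. Levels with $\lambda_j=0$ drop out of (6), and by symmetry $\hat q_a=0$ wherever $a=0$. Hence neither $\mathcal S^{(K)}(a)$ nor $\hat q_a$ changes when the grid is refined. Put

$$
\mathcal A^{(K)}(q)=\sup_{d\ge2}\ \sup_{a\in\mathcal P_d}\big\{\mathcal S^{(K)}(a)+\tfrac12\langle a,q\rangle\big\},\qquad q\in\mathcal Q.
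$$

For $N=nK+r$ with $0\le r<K$, the *block prior* is $\mu_{N,K}=\mu_r^\kappa\otimes(\mu_K^\kappa)^{\otimes n}$, with the first factor omitted if $r=0$.

## 2.2 Synchronization and the cavity increments

Given a trial path $q^0\in\mathcal Q_d$, define the penalized free energy

$$
\Psi_{N,M}(\lambda)=F_{N,M}(\lambda)+\frac N2\langle a^\lambda,q^0\rangle-\frac N{2d}\sum_{i=1}^{d-1}\Big(\lambda_i-\frac1d\Big)^2. \tag{11}
$$

**Proposition 2.1** (Synchronization at a maximizer). *For every prior, every $\lambda$ and $1\le i<d$,*

$$
\partial_{\lambda_i}F_{N,M}=-N\lambda_i\int_{m_i}^1q. \tag{12}
$$

*If $N\ge200d^9$ and $\lambda$ maximizes $\Psi_{N,M}$ over $[0,\infty)^{d-1}$, then*

$$
\lambda_i\Big(\frac1d+\int_{m_i}^1(q-q^0)\Big)=\frac1{d^2}\qquad(1\le i<d), \tag{13}
$$

$$
\delta^2\le\mathbb E\langle(R-q_J)^2\rangle\le\frac3d. \tag{14}
$$

**Proposition 2.2** (Adding a constraint).

*(a) Let $q$ and $\delta$ belong to the model (8) with $M\ge1$ constraints, any prior and any $\lambda$. Then*

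$$
|F_{N,M}(\lambda)-F_{N,M-1}(\lambda)-\Phi_{u_M}(q)|\le C\delta.
$$

*(b) For any $q,q^0\in\mathcal Q_d$ and any $k$, there is $p\in\mathcal P_d$ with $p\le L^2$ such that*

$$
\Phi_{u_k}(q)-\Phi_{u_k}(q^0)=-\tfrac12\langle p,q-q^0\rangle.
$$

**Proposition 2.3** (Block transforms).

*(a) For $a\in\mathcal P_d$, we have $\mathcal A^{(K)}(\hat q_a)=\mathcal S^{(K)}(a)+\frac12\langle a,\hat q_a\rangle$.*

*(b) Replacing the prior $\mu_N^\kappa$ by $\mu_{N,K}$ does not increase $F_{N,M}(\lambda)$.*

*(c) For $q\in\mathcal Q$, we have $\mathcal A^{(K)}(q^{[d]})\le\mathcal A(q)$ for all $K$ and $d$. If $q^K\to q$ in $\mathcal Q$ along a sequence $K\to\infty$, then $\liminf\mathcal A^{(K)}(q^K)\ge\mathcal A(q)$.*

**Proposition 2.4** (Adding a block of spins). *Use the block priors, and put $M=\lfloor\alpha N\rfloor$ and $M'=\lfloor\alpha(N+K)\rfloor$. Let $\delta$ be the defect of the model $(N,M)$ at $\lambda$. There is $\hat q\in\mathcal Q_d$, determined by this model alone, such that*

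$$
F_{N+K,M'}(\lambda)-F_{N,M}(\lambda)\ge K\mathcal A^{(K)}(\hat q)+\sum_{M<k\le M'}\Phi_{u_k}(\hat q)-\frac K2|\lambda|^2-C_K\sqrt{\delta+N^{-1}}. \tag{15}
$$

## 2.3 Proof of the theorem

*Proof of Theorem 1.1.* Assume (5), and let $g$ be a standard Gaussian variable. By Jensen's inequality, adding constraint $k$ changes $\mathbb E\log Z$ by an amount between $\mathbb Eu_k(g)$ and $\log\mathbb Ee^{u_k(g)}$. The values of $\Phi_{u_k}$ lie in the same interval. All these quantities are therefore bounded in absolute value by $C_0=\log\mathbb Ee^{L|g|}$.

In particular, changing one mark changes $\mathbb E\log Z_{N,M}$ by at most $2C_0$. The Efron–Stein and Gaussian Poincaré inequalities bound the total variance of $\log Z_{N,M}$ by $CM$. For convergence in $L^2$, it is thus enough to show that

$$
\varphi_N:=N^{-1}\mathbb E_\Theta\mathbb E\log Z_{N,M_N}\longrightarrow\mathsf P.
$$

By the bound on the increments, we may take $M_N=\lfloor\alpha N\rfloor$.

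*Lower bound.* Fix $K$ and $d$. Use the block priors and $q^0=0$, and put $V_N=\max_\lambda\Psi_{N,M_N}(\lambda)$. By (12), $F_{N,M}(\lambda)\le F_{N,M}(0)$, so the maximum is attained. Proposition 2.3(b) and (9) give

$$
-CN\le\Psi_{N,M_N}(0)\le V_N\le\mathbb E\log Z_{N,M_N}+CN/d.
$$

Let $N\ge200d^9$. Fix the first $M_N$ marks and a maximizer $\lambda$ for $V_N$. By (13) and (14), $\lambda_i\le1/d$ for all $i$, and $\delta\le\sqrt{3/d}$. Using the same $\lambda$ as a competitor for $V_{N+K}$, we obtain from (15)

$$
V_{N+K}-V_N\ge K\mathcal A^{(K)}(\hat q)+\sum_{M_N<k\le M_{N+K}}\Phi_{u_k}(\hat q)-C_Kd^{-1/4}.
$$

The path $\hat q$ does not depend on the new marks, whose number is within one of $\alpha K$. Average over the new marks, bound the result by an infimum over paths, and then average over the old marks. This gives

$$
\mathbb E_\Theta(V_{N+K}-V_N)\ge K\mathsf P_K-C_0-C_Kd^{-1/4},\qquad\mathsf P_K:=\inf_{\mathcal Q}\{\mathcal A^{(K)}+\alpha\Phi\}.
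$$

Sum along each residue class modulo $K$, let $N\to\infty$, and then let $d\to\infty$. We find $\liminf\varphi_N\ge\mathsf P_K-C_0/K$ for every $K$.

Choose $q^K$ within $1/K$ of the infimum $\mathsf P_K$, and pass to a subsequence that converges in $\mathcal Q$. Proposition 2.3(c) and continuity of $\Phi$ give $\liminf\varphi_N\ge\mathsf P$.

*Upper bound.* Fix $\tilde q\in\mathcal Q$ with $\mathcal A(\tilde q)<\infty$, and let $N\ge200d^9$. Use the prior $\mu_N^\kappa$ and $q^0=\tilde q^{[d]}$, and put $U_M=\max_\lambda\Psi_{N,M}(\lambda)$. By Proposition 2.3(c),

$$
F_{N,0}(\lambda)+\tfrac N2\langle a^\lambda,q^0\rangle\le N\mathcal A^{(N)}(q^0)\le N\mathcal A(\tilde q).
$$

Proposition 2.2(a), with $\delta\le2$, gives $F_{N,M}\le F_{N,0}+CM$. Hence all the maxima are attained, and $U_0\le N\mathcal A(\tilde q)$.

Let $\lambda$ be a maximizer for $U_M$, with overlap path $q$. By (13), $\int_{m_i}^1(q-q^0)\ge-1/d$ for every $i$. The path $p$ in Proposition 2.2(b) is a combination of the indicators $\mathbf 1_{[m_i,1)}$, with nonnegative coefficients of sum at most $L^2$. Therefore $\Phi_{u_M}(q)\le\Phi_{u_M}(q^0)+L^2/(2d)$. Proposition 2.2(a) and (14) now give

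$$
U_M-U_{M-1}\le F_{N,M}(\lambda)-F_{N,M-1}(\lambda)\le\Phi_{u_M}(q^0)+Cd^{-1/2}.
$$

By (9), $U_M\ge\Psi_{N,M}(0)\ge\mathbb E\log Z_{N,M}-N/d^2$. Summing over $M$ and averaging the marks yields

$$
\limsup\varphi_N\le\mathcal A(\tilde q)+\alpha\Phi(\tilde q^{[d]})+Cd^{-1/2}.
$$

Let $d\to\infty$ and minimize over $\tilde q$. This proves convergence in $L^2$ under (5).

*General potentials.* Assume only (1), and set $u_\theta=0$ on the exceptional null set. The functions $x\mapsto\mathbb Eu_\theta(x+\varepsilon g)-\mathbb Eu_\theta(\varepsilon g)$ satisfy (5) and are uniformly within $2L\varepsilon$ of $u_\theta-u_\theta(0)$. Such a change moves $\log Z_{N,M}$ by at most $2L\varepsilon M$ and $\mathsf P$ by at most $2L\varepsilon\alpha$. So the limit holds in $L^2$ for the potentials $u_\theta-u_\theta(0)$.

Restoring the constants adds $\sum_{k\le M}u_k(0)$ to $\log Z_{N,M}$ and $\alpha\int u_\theta(0)\,\nu(d\theta)$ to $\mathsf P$. The law of large numbers, in $L^1$ or $L^2$, gives the first two assertions.

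If $\|u_\theta\|_\infty\le B$, changing one pair $(\Theta_k,g_k)$ moves $\log Z_{N,M}$ by at most $2B$. McDiarmid's inequality and the Borel–Cantelli lemma give almost sure convergence. Since $|\log Z_{N,M}|\le BM$, convergence in $L^p$ follows. $\square$

**Organization.** Propositions 2.2, 2.3 and 2.4 are proved in Sections 3, 4 and 5. Proposition 2.1 is proved in Section 6, which can be read independently of them.

# 3 Cavity in $M$

## 3.1 Gaussian interpolation

We use the following standard representation; see [22, Theorems 2.9 and 4.4] and [24]. Let $(v_\eta)_{\eta\in\mathbb N^{d-1}}$ be the Ruelle cascade with parameters $m_1<\dots<m_{d-1}$. Attach an independent copy of $\omega_j$ to each vertex of depth $j$, and let $\omega_\eta$ list the copies along the branch to $\eta$. Consider the random probability measure

$$
\mathcal Z^{-1}v_\eta\,e^{H(\omega_\eta,\omega_d)}\,\mathbb P(d\omega_d)
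$$

on pairs $(\eta,\omega_d)$, where $\mathcal Z$ is the normalizer. Then $\mathbb E\log\mathcal Z=X(H)$. For two independent samples, let $J$ be the depth of their last common ancestor. The averaged law of $J$ and the two lists $(\omega_\eta,\omega_d)$ is the two-replica law of Section 2.1. This extends $\mathbb E\langle\cdot\rangle$ to any number of exchangeable replicas.

An *input* is a variable of one of two kinds, built from Gaussian coordinates that are used nowhere else.

- A projection such as $h_k(\sigma)$, with its Gaussian vector in $\omega_1$. It has variance one, and its covariance between two replicas is their overlap $R$.
- A tree input $y(c,T)=\sum_{j=1}^d\sqrt{c_j-c_{j-1}}\,\zeta_j$, where $c\in\mathcal P_d$, $c_d:=T\ge c_*$, and $\zeta_j$ is a Gaussian coordinate of $\omega_j$. It has variance $T$ and covariance $c_J$.

Since $\gamma_c=m_j$ on $(c_{j-1},c_j)$, the recursion (6) for a tree input is the Cole–Hopf solution of (2). In particular,

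$$
X\big(u(y(q,1))\big)=\Phi_u(q),\qquad X\big(\sqrt K\,y(c,T)\big)=\frac K2\Big(T-\int_0^1c\Big).
$$

Let $x_{k,0}$ and $x_{k,1}$ be finitely many pairs of inputs, the two members of each pair having the same variance. Put

$$
H_t=H'+\sum_k\psi_k(x_k),\qquad x_k=\sqrt{1-t}\,x_{k,0}+\sqrt t\,x_{k,1}.
$$

Here $H'$ does not involve these inputs. Each $\psi_k$ is smooth with bounded derivatives and may depend on the spins. For replicas $\ell\ne\ell'$, let $\dot c_k^{\ell\ell'}$ be the covariance of $x_{k,1}$ minus that of $x_{k,0}$. Define

$$
D_k^\ell=\frac\partial{\partial x_k^\ell}+\psi_k'(x_k^\ell),\qquad
\mathcal L^{\ell\ell'}=\sum_k\dot c_k^{\ell\ell'}D_k^\ell D_k^{\ell'},\qquad
\Gamma^{\ell\ell'}=\sum_k\dot c_k^{\ell\ell'}\psi_k'(x_k^\ell)\psi_k'(x_k^{\ell'}).
$$

If $f$ does not depend on the $x_k$, then $\mathcal L^{\ell\ell'}f=\Gamma^{\ell\ell'}f$.

**Lemma 3.1** (Interpolation). *Let $f$ be a bounded function of $J$, the spins of replicas 1 and 2, and the variables $x_k^1,x_k^2$. Suppose it is smooth with bounded derivatives in these variables. Then*

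$$
\begin{aligned}
\frac d{dt}X(H_t)&=-\tfrac12\mathbb E\langle\Gamma^{12}\rangle_t,\\
\frac d{dt}\mathbb E\langle f\rangle_t&=\mathbb E\big\langle(\mathcal L^{12}-2\mathcal L^{13}-2\mathcal L^{23}+3\mathcal L^{34})f\big\rangle_t.
\end{aligned} \tag{16}
$$

*Proof.* Split $x_k$ into the part carried by the tree and the part in $\omega_d$. The first is a Gaussian field indexed by leaves and spins. Its covariance is affine in $t$, with slope $\dot c_k^{\ell\ell'}$. On the diagonal this slope is a constant $\dot c_k^{\ell\ell}$, which we use to define $\mathcal L^{\ell\ell}$.

The average $\langle f\rangle_t$ is $\mathcal Z^{-2}$ times the integral of $fe^{H_t^1+H_t^2}$. Differentiating this integrand in $x_k^\ell$ applies $D_k^\ell$ to $f$. By Gaussian integration by parts, the tree part therefore contributes

$$
\frac12\mathbb E\Big\langle\Big(\sum_{\ell,\ell'\le2}\mathcal L^{\ell\ell'}-4\mathcal L^{13}-4\mathcal L^{23}-2\mathcal L^{33}+6\mathcal L^{34}\Big)f\Big\rangle_t
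$$

to the derivative. Replicas 3 and 4 come from differentiating $\mathcal Z^{-2}$. All integrands are bounded.

The part in $\omega_d$ is a Gaussian variable integrated separately in each replica and in $\mathcal Z$. Its variance has slope $-\dot c_k^{\ell\ell}$, because the total variance is constant. By the heat equation, it contributes $-\frac12\mathbb E\langle(\mathcal L^{11}+\mathcal L^{22}-2\mathcal L^{33})f\rangle_t$. This cancels the diagonal terms.

For $\mathbb E\log\mathcal Z$, the two contributions are $\frac12\mathbb E\langle\mathcal L^{11}1-\Gamma^{12}\rangle_t$ and $-\frac12\mathbb E\langle\mathcal L^{11}1\rangle_t$. $\square$

## 3.2 Replacing one or two constraints

For a constraint with argument $x_k$, put

$$
s_k=\mathbf 1_{\{J\ge1\}}\,u_k'(x_k^1)\,u_k'(x_k^2).
$$

For the Hamiltonian $u_k(y(q,1))$, define the *response path* $p_k^q$ by $p_{k,j}^q=\mathbb E\langle s_k\mid J=j\rangle$. For $j\ge1$, this is the second moment of the martingale $\mathbb E_j^*u_k'(y(q,1))$. Hence $p_k^q\in\mathcal P_d$ and $p_k^q\le L^2$.

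**Lemma 3.2** (The score overlap). *In the model (8), with overlap path $q$ and defect $\delta$,*

$$
\mathbb E\Big\langle\Big(\sum_{k\le M}(s_k-p_{k,J}^q)\Big)^2\Big\rangle\le C(M^2\delta+M). \tag{17}
$$

*Proof of Proposition 2.2 and Lemma 3.2.* Choose one or two constraints. For each, interpolate from $h_k(\sigma)$ at $t=0$ to its own copy of $y(q,1)$ at $t=1$. Then $\dot c_k^{12}=q_J-R$, so $|\Gamma^{\ell\ell'}|\le4L^2$. For $f=|R-q_J|$, formula (16) bounds the derivative of $\mathbb E\langle f\rangle_t$ by $32L^2\,\mathbb E\langle f\rangle_t$. Thus

$$
\mathbb E\langle|R-q_J|\rangle_t\le C\delta\qquad(0\le t\le1).
$$

First replace constraint $M$ alone. By additivity, $X(H_1)=F_{N,M-1}(\lambda)+\Phi_{u_M}(q)$. Since $|\Gamma^{12}|\le L^2|R-q_J|$, the first line of (16) gives Proposition 2.2(a).

Next replace two constraints $k\ne l$, and take $f=(s_k-p_{k,J}^q)(s_l-p_{l,J}^q)$. Each term in the second line of (16) is a bounded quantity times $R-q_J$, evaluated on some pair of replicas. So $\mathbb E\langle f\rangle_t$ varies by at most $C\delta$. At $t=1$, the two factors of $f$ are centered and independent given $J$. Hence $|\mathbb E\langle f\rangle_0|\le C\delta$, and expanding the square gives (17).

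Finally, interpolate the Hamiltonian $u_k(x_k)$ from $y(q^0,1)$ to $y(q,1)$. The first line of (16) gives Proposition 2.2(b), with $p=\int_0^1p_k^{(1-t)q^0+tq}\,dt$. $\square$

# 4 Scalar transforms and supporting inequalities

For Ising spins, additivity gives $\mathcal S^{(K)}=\mathcal S^{(1)}=\mathcal S_{\mathrm I}$ on grid paths, and $\hat q_a$ does not depend on $K$. Grid paths are $L^1$-dense in $\mathcal P$, so $\mathcal A^{(K)}=\mathcal A_{\mathrm I}$. By (4), this function is nondecreasing and lower semicontinuous, which gives Proposition 2.3(c). Part (b) is an equality. Since $\mu_1^{\mathrm I}=\mu_1^{\mathrm S}$, part (a) is the spherical statement with $K=1$. We may therefore take $\kappa=\mathrm S$ for the rest of this section.

## 4.1 The supporting equality

*Proof of Proposition 2.3(a).* We show that $\mathcal S^{(K)}$ is concave. Suppose first that $0<a_1<\dots<a_{d-1}$. For $x\in\mathbb R^K$, define

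$$
f_{d-1}(x)=\log\int e^{x\cdot\sigma}\mu_K^{\mathrm S}(d\sigma)-\frac{Ka_{d-1}}2,\qquad
f_{j-1}(x)=\frac1{m_j}\log\mathbb Ee^{m_jf_j(y)},
$$

where $y\sim N(x,(a_j-a_{j-1})I_K)$. Put $\Pi_jh(x)=\mathbb E[h(y)e^{m_j(f_j(y)-f_{j-1}(x))}]$. These are the transition kernels of the accumulated field under $\mathbb E^*$, and $\nabla f_j$ evaluated at that field is $\mathbb E_j^*\sigma$. Hence

$$
K\mathcal S^{(K)}(a)=f_0(0),\qquad K\hat q_j=\big(\Pi_1\cdots\Pi_j|\nabla f_j|^2\big)(0),\qquad\text{where }\hat q=\hat q_a.
$$

*First derivatives.* We have $\partial_{a_j}f_j=-\frac12(\Delta f_j+m_{j+1}|\nabla f_j|^2)$. This is the heat equation for $j<d-1$, and follows from $|\sigma|^2=K$ for $j=d-1$. The heat equation also gives

$$
\partial_{a_j}f_{j-1}=\Pi_j\big[\partial_{a_j}f_j+\tfrac12(\Delta f_j+m_j|\nabla f_j|^2)\big].
$$

Combining the two and continuing down the recursion, we get

$$
\partial_{a_j}f_l=-\frac1{2d}\,\Pi_{l+1}\cdots\Pi_j|\nabla f_j|^2\qquad(l<j). \tag{18}
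$$

In particular, $\partial_{a_j}\mathcal S^{(K)}=-\hat q_j/(2d)$.

*Monotonicity.* Let $\mathcal C$ be the class of bounded nondecreasing functions of $|x|$. Each $f_j$ is radial and Lipschitz, and it is convex by Hölder's inequality. So $|\nabla f_j|^2\in\mathcal C$.

The kernels $\Pi_j$ preserve $\mathcal C$. Indeed, under $\Pi_j(x,\cdot)$ the radius $\rho=|y|$ has density proportional to

$$
w(\rho)\,I\big(\rho|x|/(a_j-a_{j-1})\big),
$$

where $w$ does not depend on $x$, and $I(t)$ is the mean of $e^{t\xi_1}$ over unit vectors $\xi$. Since $I$ is a power series with nonnegative coefficients, $v\mapsto\log I(e^v)$ is convex. Increasing $|x|$ therefore multiplies the density by a nondecreasing function of $\rho$, which increases $\rho$ stochastically.

*Second derivatives.* The matrix $G_{ij}=\partial_{a_j}\hat q_i$ is $-2d$ times the Hessian of $\mathcal S^{(K)}$, so it is symmetric. Let $i<j$. By (18), $-\partial_{a_j}f_l\in\mathcal C$ for every $l\le i$. Two nondecreasing functions of $|y|$ are nonnegatively correlated. Hence, for $h\in\mathcal C$ and $l\le i$,

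$$
\partial_{a_j}|\nabla f_i|^2=2\nabla f_i\cdot\nabla\partial_{a_j}f_i\le0,\qquad
(\partial_{a_j}\Pi_l)h=m_l\operatorname{Cov}_{\Pi_l}(h,\partial_{a_j}f_l)\le0.
$$

The product rule gives $G_{ij}\le0$.

Now increase all of $a_1,\dots,a_{d-1}$ at unit speed. For $l\ge1$, the function $f_l$ changes only by a constant. Thus, in the formula for $\hat q_i$, only the variance in $\Pi_1$ moves. With $h=\Pi_2\cdots\Pi_i|\nabla f_i|^2\in\mathcal C$, we obtain

$$
K\sum_jG_{ij}=\frac1{2a_1^2}\operatorname{Cov}_{\Pi_1(0,\cdot)}(h,|y|^2)\ge0.
$$

It follows that, for every vector $v$,

$$
v^{\mathsf T}Gv=\sum_i\Big(\sum_jG_{ij}\Big)v_i^2-\sum_{i<j}G_{ij}(v_i-v_j)^2\ge0.
$$

Thus $\mathcal S^{(K)}$ is concave, and

$$
\mathcal S^{(K)}(a')\le\mathcal S^{(K)}(a)-\tfrac12\langle a'-a,\hat q_a\rangle.
$$

By continuity, this inequality holds for all $a,a'\in\mathcal P_d$. Any two grid paths share a grid, so the supremum defining $\mathcal A^{(K)}(\hat q_a)$ is attained at $a$. $\square$

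## 4.2 The spherical cost

*Proof of Proposition 2.3(b) and (c).* By the cascade representation, $F_{N,M}(\lambda)$ is the expected logarithm of a quantity linear in the prior. It is unchanged when the prior is rotated. The average of $\mu_{N,K}$ over all rotations is $\mu_N^{\mathrm S}$, so Jensen's inequality gives (b). Taking $M=0$ and $N=nK$ shows that $\mathcal S^{(K)}\le\mathcal S^{(nK)}$.

For $y=(y_0,\dots,y_{d-1})$, define the linear form

$$
\Lambda(y)=y_{d-1}+\sum_{j=1}^{d-1}\frac{y_{j-1}-y_j}{m_j}
=\frac{y_0}{m_1}-\sum_{j=1}^{d-1}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)y_j.
$$

Products and functions of such vectors are taken coordinatewise. For $a\in\mathcal P_d$, put $\pi_j=\beta-\sum_{j<i<d}m_i(a_i-a_{i-1})$. Talagrand's evaluation of the one-body integral [26, Proposition 3.1], at zero external field, states that

$$
\mathcal S^{(\infty)}(a):=\lim_{K\to\infty}\mathcal S^{(K)}(a)=\inf_{\beta:\,\pi_0>0}E_a(\beta),\qquad
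2E_a(\beta)=\beta-1-a_*-\Lambda(\log\pi). \tag{19}
$$

The function $E_a$ is convex, because $-\log\beta$ and each $\log(\pi_j/\pi_{j-1})$ are convex in $\beta$. It is nonincreasing for $\beta\le1$, so requiring $\beta>1$ does not affect the infimum. The first paragraph shows that $\mathcal S^{(K)}\le\mathcal S^{(\infty)}$.

Let $q\in\mathcal Q_d$ satisfy $q_*<1$, and put

$$
\chi_j=\int_{q_j}^1\gamma_q=1-q_*+\sum_{j<i<d}m_i(q_i-q_{i-1}).
$$

Integrating (3) gives $2\mathcal A_{\mathrm S}(q)=\Lambda(\log\chi)$. Moreover,

$$
\pi_{j-1}\chi_{j-1}-\pi_j\chi_j=m_j\big[\pi_{j-1}(q_j-q_{j-1})-\chi_j(a_j-a_{j-1})\big].
$$

Substituting this into the first expression for $\Lambda$ gives

$$
\Lambda(\pi\chi)=\beta-a_*+\sum_{i,j=1}^{d-1}(1-m_{\max(i,j)})(a_i-a_{i-1})(q_j-q_{j-1})=\beta-a_*+\langle a,q\rangle.
$$

Put $\phi(x)=x-1-\log x\ge0$. Since $\Lambda(1,\dots,1)=1$, we conclude that

$$
2E_a(\beta)+\langle a,q\rangle-2\mathcal A_{\mathrm S}(q)=\Lambda\big(\phi(\pi\chi)\big). \tag{20}
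$$

For any $a$, choose $\beta$ so that $\pi_0\chi_0=1$. The second expression for $\Lambda$ shows that (20) is then nonpositive.

For the reverse inequality, choose $a_j-a_{j-1}=(\chi_j^{-1}-\chi_{j-1}^{-1})/m_j\ge0$ and $\beta=\chi_{d-1}^{-1}$. Then $\pi_j\chi_j=1$ for all $j$, so (20) vanishes together with its derivative in $\beta$. By convexity, this $\beta$ minimizes $E_a$. Passing to common grids, we have proved that

$$
\mathcal A_{\mathrm S}(q)=\max_{a\text{ a grid path}}\big\{\mathcal S^{(\infty)}(a)+\tfrac12\langle a,q\rangle\big\}\qquad(q\in\mathcal Q_d,\ q_*<1).
$$

Now let $q\in\mathcal Q$ be arbitrary. Since (3) is nondecreasing in $q$, we get $\mathcal A^{(K)}(q^{[d]})\le\mathcal A_{\mathrm S}(q^{[d]})\le\mathcal A_{\mathrm S}(q)$. If $q^K\to q$ and $a$ is a maximizer for $q^{[d]}$, then

$$
\liminf_K\mathcal A^{(K)}(q^K)\ge\mathcal S^{(\infty)}(a)+\tfrac12\langle a,q\rangle\ge\mathcal A_{\mathrm S}(q^{[d]}).
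$$

As $d\to\infty$, we have $\gamma_{q^{[d]}}\to\gamma_q$ in $L^1$. The integrand in (3) is nonnegative, so Fatou's lemma completes the proof of (c). $\square$

# 5 Cavity in $N$

*Proof of Proposition 2.4.* Put $N'=N+K$, and write a configuration of the larger system as $(\sigma,\tau)$, where $\tau$ is the new block. Let $q$ be the overlap path of the model $(N,M)$. Set

$$
a=a^\lambda,\qquad b=\frac1{N'}\sum_{k\le M}p_k^q,\qquad\hat q=\hat q_{a+b},\qquad T=\alpha L^2,\qquad\varepsilon=\sqrt{\delta+N^{-1}}.
$$

Both $b$ and the pointwise product $bq$ belong to $\mathcal P_d$ and are at most $T$.

*The interpolation.* Apply Lemma 3.1 with $H'=W_\lambda(\sigma,\tau)-KT$ and the following terms. Each input has its own Gaussian coordinates.

| Term $\psi(x)$ | Input at $t=0$ | Input at $t=1$ |
|---|---|---|
| $u_k(x)$, for $k\le M$ | $g_k\cdot\sigma/\sqrt N$ | $g_k'\cdot(\sigma,\tau)/\sqrt{N'}$ |
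| $u_k(x)$, for $M<k\le M'$ | $y(q,1)$ | $g_k'\cdot(\sigma,\tau)/\sqrt{N'}$ |
| $\tau_ix$, for $i\le K$ | $y(b,T)$ | $y(0,T)$ |
| $\sqrt K\,x$ | $y(0,T)$ | $y(bq,T)$ |

In the last two rows, integrating the Gaussians in $\omega_d$ only produces constants, since $|\tau|^2=K$. At $t=0$, the system splits into the model $(N,M)$, the new constraints, and a block in a field with covariance path $a+b$. At $t=1$, it splits into the model $(N',M')$ and the last term of the table. Additivity gives

$$
X(H_0)=F_{N,M}(\lambda)+\sum_{M<k\le M'}\Phi_{u_k}(q)+K\mathcal S^{(K)}(a+b), \tag{21}
$$

$$
X(H_1)=F_{N',M'}(\lambda)-\frac K2\langle b,q\rangle. \tag{22}
$$

*The error term.* Keep $R$ for the overlap of $\sigma$. With $s_k$ evaluated at the interpolated inputs, put

$$
R'=\mathbf 1_{\{J\ge1\}}\frac{\tau^1\cdot\tau^2}K,\qquad Q=\frac1{N'}\sum_{k\le M}s_k,\qquad\mathcal E=(R-q_J)^2+(Q-b_J)^2.
$$

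The overlap of $(\sigma,\tau)$ is $R+\frac K{N'}(R'-R)$. The first, third and fourth rows of the table therefore contribute

$$
K(R'-R)Q-Kb_JR'+Kb_Jq_J=K(R'-R)(Q-b_J)-Kb_J(R-q_J)
$$

to $\Gamma^{12}$. The second row contributes at most $C_K(|R-q_J|+N^{-1})$ in absolute value. Hence

$$
|\Gamma^{12}|\le C_K(\sqrt{\mathcal E}+N^{-1}),
$$

and in particular $\Gamma^{12}$ is bounded by a constant $C_K$.

Apply (16) with $f=\mathcal E$. This function involves only the inputs with $k\le M$. For each of them, $|\dot c_k^{\ell\ell'}|\le2K/N$, and the first and mixed second derivatives of $\mathcal E$ in $x_k^1,x_k^2$ are at most $C/N$ in absolute value. Summing over $k$ gives $|\mathcal L^{\ell\ell'}\mathcal E-\Gamma^{\ell\ell'}\mathcal E|\le C_K/N$. Therefore

$$
\frac d{dt}\mathbb E\langle\mathcal E\rangle_t\le C_K\big(\mathbb E\langle\mathcal E\rangle_t+N^{-1}\big).
$$

At $t=0$, Lemma 3.2 and the bound $|R-q_J|\le2$ give $\mathbb E\langle\mathcal E\rangle_0\le C\varepsilon^2$. By Gronwall's inequality and Cauchy–Schwarz,

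$$
\mathbb E\langle|\Gamma^{12}|\rangle_t\le C_K\varepsilon\qquad(0\le t\le1). \tag{23}
$$

In particular, $|X(H_1)-X(H_0)|\le C_K\varepsilon$.

*The overlap equation.* Take $f=(R'-R)\operatorname{sgn}(\hat q_J-q_J)$. At $t=0$, additivity gives $\mathbb E\langle f\rangle_0=\|\hat q-q\|_{L^1}$. At $t=1$, the block $\tau$ is exchangeable with the full blocks of $\sigma$, and these cover all but fewer than $K$ coordinates. Hence $|\mathbb E\langle f\rangle_1|\le2K/N$. Since $f$ does not depend on the inputs, (16) and (23) give

$$
\|\hat q-q\|_{L^1}\le C_K\varepsilon.
$$

*Conclusion.* By Proposition 2.3(a),

$$
\begin{aligned}
\mathcal S^{(K)}(a+b)+\tfrac12\langle b,q\rangle
&=\mathcal A^{(K)}(\hat q)-\tfrac12\langle a,\hat q\rangle+\tfrac12\langle b,q-\hat q\rangle\\
&\ge\mathcal A^{(K)}(\hat q)-\tfrac12|\lambda|^2-C_K\varepsilon.
\end{aligned}
$$

By Proposition 2.2(b), $|\Phi_{u_k}(q)-\Phi_{u_k}(\hat q)|\le C_K\varepsilon$. Comparing (21) with (22) now proves (15). $\square$

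# 6 Synchronization at a maximizer

*Proof of Proposition 2.1.* Write $\operatorname{Var}^*$ and $\operatorname{Cov}^*$ for variance and covariance under $\mathbb E^*$.

*Derivatives of the recursion.* Replace $H$ by $H+sV$, where $V$ has at most linear growth. Differentiating (6) gives

$$
\partial_sX_{j-1}=\mathbb E_{j-1}^*\partial_sX_j,\qquad
\partial_s^2X_{j-1}=\mathbb E_{j-1}^*\big[\partial_s^2X_j+m_j(\partial_sX_j-\partial_sX_{j-1})^2\big].
$$

Since $m_l\ge1/d$ for $l\ge1$, orthogonality of martingale increments yields

$$
\partial_sX_j=\mathbb E_j^*V,\qquad
\partial_s^2X_j=\sum_{l>j}m_l\,\mathbb E_j^*(\mathbb E_l^*V-\mathbb E_{l-1}^*V)^2\ge\frac1d\,\mathbb E_j^*(V-\mathbb E_j^*V)^2. \tag{24}
$$

For $1\le j<d$, regard $X_j$ as a function of $(g_k)$ and the accumulated field $\sum_{i\le j}\lambda_iz_i$. Let $\nabla$ denote the gradient in this field. Let $\bar\sigma_j$ and $\Sigma_j$ be the mean and covariance matrix of $\sigma$ under $\mathbb E_j^*$. Taking $V=v\cdot\sigma$ in (24) shows that

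$$
\nabla X_j=\bar\sigma_j,\qquad\nabla^2X_j\succeq\Sigma_j/d.
$$

Define

$$
A_j=\frac{\sigma\cdot\bar\sigma_j}N,\qquad B_j=\frac{\sigma^{\mathsf T}(\nabla^2X_j)\,\sigma}{N^2}.
$$

Then $|A_j|\le1$ and $\mathbb E^*A_j=q_j$. Set $\bar\sigma_0=0$ and $A_0=0$.

Gaussian integration by parts in $z_i$ against the density (7) gives, for bounded $f$ with bounded derivatives in $z_i$,

$$
\mathbb E^*[(z_i\cdot\sigma)f]=\mathbb E^*[\sigma\cdot\nabla_{z_i}f]+N\lambda_i\,\mathbb E^*\Big[f\Big(1-\frac1d\sum_{j=i}^{d-1}A_j\Big)\Big]. \tag{25}
$$

By (24), $\partial_{\lambda_i}F_{N,M}=\mathbb E^*(z_i\cdot\sigma)-N\lambda_i$. So (25) with $f=1$ proves (12).

*The conditions at a maximizer.* By (11) and (12),

$$
\frac1N\,\partial_{\lambda_i}\Psi_{N,M}=\frac1{d^2}-\lambda_i\Big(\frac1d+\int_{m_i}^1(q-q^0)\Big).
$$

This is positive at $\lambda_i=0$. A maximizer is therefore interior and satisfies (13). The bracket is at most one, so $\lambda_i\ge d^{-2}$.

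The second derivative in $\lambda_i$ is nonpositive at the maximizer. By (24) with $j=0$ and $V=z_i\cdot\sigma$,

$$
0\ge\partial_{\lambda_i}^2\Psi_{N,M}\ge\frac1d\operatorname{Var}^*(z_i\cdot\sigma)-N-\frac Nd.
$$

Hence the variables $Y_i=z_i\cdot\sigma/(N\lambda_i)$ satisfy

$$
\operatorname{Var}^*Y_i\le2d^5/N. \tag{26}
$$

*Different levels are almost uncorrelated.* Let $1\le l<d$. We have $\sigma\cdot\nabla_{z_i}A_l=\mathbf 1_{\{i\le l\}}N\lambda_iB_l$. Thus (25) with $f=A_l-q_l$ reads

$$
\operatorname{Cov}^*(Y_i,A_l)=\mathbf 1_{\{i\le l\}}\mathbb E^*B_l-\frac1d\sum_{j=i}^{d-1}\operatorname{Cov}^*(A_j,A_l).
$$

With $Y_d=0$, this also holds for $i=d$. Subtract the identity for $i+1$ from the one for $i$. By (26) and Cauchy–Schwarz, for $1\le i,l<d$,

$$
\big|\operatorname{Cov}^*(A_i,A_l)-\mathbf 1_{\{i=l\}}\,d\,\mathbb E^*B_l\big|\le\varepsilon_N:=2d\sqrt{2d^5/N}. \tag{27}
$$

*The variance of the overlap.* Given $J=l\ge1$ and the first replica, $R$ has mean $A_l$ and variance $N^{-2}\sigma^{\mathsf T}\Sigma_l\sigma\le dB_l$. The case $i=l$ of (27) therefore gives

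$$
\mathbb E\langle(R-q_l)^2\mid J=l\rangle\le\operatorname{Var}^*A_l+d\,\mathbb E^*B_l\le2\operatorname{Var}^*A_l+\varepsilon_N.
$$

The case $i=l-1$ of (27), or $A_0=0$ when $l=1$, gives

$$
\begin{aligned}
\operatorname{Var}^*A_l&\le\operatorname{Var}^*(A_l-A_{l-1})+2\varepsilon_N\\
&\le\frac1N\,\mathbb E^*|\bar\sigma_l-\bar\sigma_{l-1}|^2+2\varepsilon_N
=q_l-q_{l-1}+2\varepsilon_N.
\end{aligned}
$$

Here we used $|\sigma|^2=N$ and then the martingale property of $\bar\sigma_l$. On $\{J=0\}$ we have $R=q_0=0$. Averaging over the uniform level $J$, the increments of $q$ telescope:

$$
\mathbb E\langle(R-q_J)^2\rangle\le\frac2d\sum_{l=1}^{d-1}(q_l-q_{l-1})+5\varepsilon_N\le\frac2d+5\varepsilon_N.
$$

For $N\ge200d^9$ we have $5\varepsilon_N\le1/d$, which proves (14). $\square$
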